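# Hyperbolic Polynomials and Joint Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $p$ be a hyperbolic polynomial of degree $m$ on a space $X$, positive on its hyperbolicity cone $C$. Bauschke, Güler, Lewis and Sendov proved that, for a fixed direction $d\in C$, symmetric convex functions of the roots of $t\mapsto p(x+td)$ are convex in $x$. We allow the direction to vary. If a function of the polynomial $\prod_i(u_i+tv_i)$ is convex and lower semicontinuous in $(u,v)\in\mathbb R^m\times\mathbb R^m_{++}$, then the same function of $p(x+ty)$ is jointly convex in $(x,y)\in X\times C$. We also prove versions of Horn's inequalities for such pairs, with the fixed-direction theorems as limits. For pairs in $C\times C$, these inequalities describe exactly which three polynomials can occur, for some $p$, when one pair dominates the sum of two others. The main tool is a Hermitian determinantal representation on a quadric surface.

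**Key words and phrases.** definite pencil, determinantal representation, generalized eigenvalue, Horn's inequalities, hyperbolic polynomial, joint convexity, Lidskii's theorem.

## 1 Introduction

By a theorem of Davis [2], the convexity of a function of the eigenvalues of a Hermitian matrix can be tested on diagonal matrices. Bauschke, Güler, Lewis and Sendov [1, Theorem 3.9] showed that the same test works for every hyperbolic polynomial. Suppose $p$ has degree $m$ and is hyperbolic with respect to $d$, with $p(d)=1$, and let $\phi$ be a function of real-rooted polynomials in $t$. Their theorem says that

$$u\mapsto\phi\Big(\prod_i(u_i+t)\Big)\text{ convex}\quad\Longrightarrow\quad x\mapsto\phi\big(p(x+td)\big)\text{ convex}.\tag{1}$$

For a fixed direction, the relation between the roots at $x_0$, $x_1$ and $x_0+x_1$ is now completely understood. On the span of $x_0,x_1,d$, the polynomial is a definite symmetric determinant, by the work of Helton and Vinnikov [14] and Lewis, Parrilo and Ramana [17]. Hence Lidskii's theorem and all of Horn's inequalities hold; see Gurvits [10] and Serre [21]. Related developments can be found in [12, 24].

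However, every point $y$ of the hyperbolicity cone $C$ can serve as the direction. For the determinant, this means passing from the eigenvalues of $A$ to those of a pencil $(A,B)$ with $B$ positive definite. The largest eigenvalue is not jointly convex, as the scalar function $a/b$ shows. Convexity is restored by keeping the leading coefficient $p(y)$ along with the roots. Our main result, Theorem 4.6, is that

$$(u,v)\mapsto\phi\Big(\prod_i(u_i+tv_i)\Big)\text{ convex}\quad\Longrightarrow\quad(x,y)\mapsto\phi\big(p(x+ty)\big)\text{ convex}.\tag{2}$$

Here $v\in\mathbb R^m_{++}$ and $y\in C$, and the function on the left is assumed to be lower semicontinuous. This last assumption cannot be dropped.

The convexity inequality in (2) involves four vectors, and hyperbolic polynomials in four variables are usually not determinants. So the reduction through [14] is not available. We show that a determinantal representation still exists on the one quadric surface that the inequality uses (Theorem 3.1).

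The representation also yields a moving-direction form of each of Horn's inequalities (Theorem 4.2). These contain Gårding's inequality, and their first-order limits give (1) and the results of Gurvits and Serre. Theorem 5.1 is a converse: for pairs with positive eigenvalues, the inequalities characterize domination of a sum. It is a nonlinear counterpart of theorems of Friedland [5] and Fulton [7].

As far as we know, Theorems 4.2, 4.6 and 5.1 are new even for matrices. The closest matrix results known to us are Fiedler's determinant bound [4], the concavity of operator means [16], and the variational principles for definite pairs in [18]. We name the sources of our methods where we use them.

### Notation

The permutations of $\{1,\dots,m\}$ form the group $S_m$, and $\mathbb R^m_\downarrow$ is the cone of vectors with nonincreasing entries. We let $\mathcal P$ be the set of real polynomials of degree $m$ with only real roots and with positive leading coefficient. Each $P\in\mathcal P$ is written

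$$P(t)=c(P)\prod_{i=1}^m\big(t+\lambda_i(P)\big),\qquad\lambda_1(P)\ge\dots\ge\lambda_m(P),$$

and the $\lambda_i(P)$ are its *eigenvalues*. The symbols $\succeq$ and $\succ$ denote the semidefinite and definite orders, applied componentwise to pairs of matrices.

## 2 Tools

### Pairs and their eigenvalues

Our standing assumption is that

> $p$ is a homogeneous polynomial of degree $m\ge1$ on a finite-dimensional real space $X$, with $p(d)>0$, and $t\mapsto p(x+td)$ has only real roots for every $x\in X$.

The *hyperbolicity cone* $C$ consists of those $x$ for which these roots are all negative.

**Fact 2.1 (Gårding [8])** The cone $C$ is open and convex, and $p>0$ on $C$. For every $y\in C$, the polynomial $p$ is hyperbolic with respect to $y$, with the same cone.

Thus each *pair* $z=(x,y)\in X\times C$ defines an element $P_z(t):=p(x+ty)$ of $\mathcal P$, with $c(P_z)=p(y)$. We write $\lambda(x,y):=\lambda(P_z)$. We call $p$ *strictly hyperbolic* if $p(x+td)$ has distinct roots whenever $x\notin\mathbb Rd$.

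**Fact 2.2 (Nuij [19])** The polynomials that are strictly hyperbolic with respect to $d$ form an open subset of the real forms of degree $m$. Its closure contains every form that is hyperbolic with respect to $d$.

**The Hermitian matrices.** For $p=\det$, a pair is a *pencil* $Z=(A,B)$ of $m\times m$ Hermitian matrices with $B\succ0$. Its eigenvalues are those of $B^{-1}A$. A congruence by $g\in SL_m(\mathbb C)$ preserves $P_Z$, and some such congruence makes $Z$ diagonal. For an affine function $\ell(t)=\alpha t+\gamma$, put $\ell(Z):=\alpha A+\gamma B$. This matrix is positive definite when $\ell$ is positive at the eigenvalues of $Z$.

### Chains and flags

**Definition 2.3 (chain)** A *chain* on an interval $J$ is a list $\ell=(\ell_1,\dots,\ell_m)$ of affine functions, positive on $J$, such that each ratio $\ell_k/\ell_{k+1}$ is nonincreasing on $J$. Let $T(\ell)$ be the set of $k$ for which this ratio is nonconstant. For $\pi\in S_m$ and $P\in\mathcal P$ with eigenvalues in $J$, define

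$$G_{\ell,\pi}(P):=\Big(c(P)\prod_{k=1}^m\ell_k\big(\lambda_{\pi(k)}(P)\big)\Big)^{1/m}.$$

We abbreviate $G_{\ell,\pi}(P_z)$ to $G_{\ell,\pi}(z)$.

Any $m$ affine functions that are positive on $J$ can be arranged into a chain: sort them by increasing logarithmic derivative at one point of $J$.

For $T\subseteq\{1,\dots,m-1\}$, a *$T$-flag* is a nested family $(V_k)_{k\in T}$ of subspaces of $\mathbb C^m$ with $\dim V_k=k$. Given a complete flag $W_1\subset\dots\subset W_m$, the Schubert variety $\Omega_\pi(W)$ consists of the $T$-flags satisfying

$$\dim(V_k\cap W_n)\ge\#\{i\le k:\pi(i)\le n\}\qquad(k\in T,\ 1\le n\le m).$$

Put $\pi^\vee(i):=m+1-\pi(i)$. Counting dimensions shows that every $T$-flag lies in $\Omega_{\mathrm{id}^\vee}(W)$.

**Definition 2.4 (admissible triple)** A triple $(\pi_0,\pi_1,\pi_2)$ in $S_m$ is *$T$-admissible* if

$$\Omega_{\pi_0^\vee}(W^0)\cap\Omega_{\pi_1^\vee}(W^1)\cap\Omega_{\pi_2}(W^2)\neq\emptyset\tag{3}$$

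for all complete flags $W^0,W^1,W^2$.

For $T=\{k\}$, this is the intersection condition behind Horn's inequalities; see [6].

**Proposition 2.5** If (3) holds on a nonempty open set of triples of flags, then $(\pi_0,\pi_1,\pi_2)$ is $T$-admissible. In particular, $(\pi,\mathrm{id},\pi)$ is always $T$-admissible.

**Proof.** The triples of flags satisfying (3) form the projection of a projective variety. They are therefore a Zariski closed subset of an irreducible variety, which gives the first claim.

For the second, take $W^0$ and $W^2$ in general position. There is a basis with $W^2_n=\operatorname{span}(e_1,\dots,e_n)$ and $W^0_n=\operatorname{span}(e_{m+1-n},\dots,e_m)$. Then $V_k=\operatorname{span}(e_{\pi(1)},\dots,e_{\pi(k)})$ lies in the intersection. ■

### Curves on a quadric

A *biform* of bidegree $(a,b)$ is a polynomial that is homogeneous of degree $a$ in $(s_0,s_1)$ and of degree $b$ in $(t_0,t_1)$. The following facts are standard [9, 11].

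**Fact 2.6** Let $m\ge2$. The biforms $P$ of bidegree $(m,m)$ that define a smooth reduced curve $\Sigma\subset\mathbb P^1\times\mathbb P^1$ form a nonempty Zariski open set. For such $P$:

(i) $P$ is irreducible, $\Sigma$ is connected of genus $g=(m-1)^2$, and the line bundle $\mathcal O(a,b)$ has degree $m(a+b)$ on $\Sigma$.

(ii) Each holomorphic section of $\mathcal O(m-1,m-1)$ on $\Sigma$ is the restriction of exactly one biform, because $H^0$ and $H^1$ of $\mathcal O(-1,-1)$ vanish on $\mathbb P^1\times\mathbb P^1$.

(iii) Every divisor of degree $g$ on $\Sigma$ is linearly equivalent to an effective one. The line bundles of degree $g-1$ that have a nonzero section form a proper analytic subset of $\operatorname{Pic}^{g-1}\Sigma$.

## 3 Making pairs Hermitian

The next proof adapts Dixon's construction [3], in the Hermitian form that Vinnikov [23] and Plaumann and Vinzant [20] developed for plane curves. In the plane, positivity forces the required vanishing of sections. On the quadric we obtain it by moving the divisor in a way that preserves all signs.

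**Theorem 3.1 (determinantal representation)** For all $(x_0,y_0),(x_1,y_1)\in X\times C$, there are $m\times m$ pencils $(A_0,B_0)$ and $(A_1,B_1)$ such that

$$p\big(s_0(x_0+ty_0)+s_1(x_1+ty_1)\big)=\det\big(s_0(A_0+tB_0)+s_1(A_1+tB_1)\big)\tag{4}$$

for all $s_0,s_1,t$.

**Proof.** The case $m=1$ is trivial, so let $m\ge2$. Pulling $p$ back to $\mathbb R^4$, we may assume that $x_0,y_0,x_1,y_1$ is a basis of $X$. By Fact 2.1 we may take $d=y_0$. Define the biforms

$$P:=p(\zeta),\qquad Q:=\nabla p(\zeta)[d],\qquad\text{where }\zeta=s_0(t_0x_0+t_1y_0)+s_1(t_0x_1+t_1y_1).$$

Their bidegrees are $(m,m)$ and $(m-1,m-1)$.

*Step 1: we may assume that $p$ is strictly hyperbolic and $\Sigma=\{P=0\}$ is smooth.*

The linear map $p\mapsto P$ is onto the real biforms of bidegree $(m,m)$. By Facts 2.2 and 2.6, $p$ is a limit of polynomials with both properties. By continuity of roots, their cones eventually contain $y_1$.

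Suppose these polynomials have representations (4). A common congruence of determinant one makes $B_0$ a multiple of the identity. The numbers $\det B_0$ converge to $p(y_0)>0$. The eigenvalues of $(B_1,B_0)$, $(A_0,B_0)$ and $(A_1,B_1)$ also converge. Hence all four matrices stay bounded, and a subsequence converges to a solution of (4) for $p$. In the limit, $B_j\succeq0$ and $\det B_j=p(y_j)>0$, so $B_j\succ0$.

*Step 2: there is a divisor $D$ on $\Sigma$, with no real point in its support, such that $D+\overline D=\operatorname{div}Q$ and $\mathcal O(m-2,m-1)(-D)$ has no nonzero section.*

The line $s_1=0$ meets $\Sigma$ in $m$ distinct real points. By strict hyperbolicity, $Q$ vanishes at no real point of $\Sigma$. Thus $\operatorname{div}Q=D_0+\overline{D_0}$, where $D_0$ has degree $m(m-1)$ and contains no real point.

Regard points of $\Sigma^g$ as effective divisors, and consider the holomorphic map

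$$(R,R')\in\Sigma^g\times\Sigma^g\ \longmapsto\ \mathcal O(m-2,m-1)(-D_0-R+R').$$

Its values have degree $m(2m-3)-m(m-1)=g-1$. By Fact 2.6(iii), the map is onto $\operatorname{Pic}^{g-1}\Sigma$, and the pairs whose image has a nonzero section form a proper analytic subset.

This subset cannot contain all the pairs $(R,\overline R)$. Indeed, in local coordinates, a holomorphic function $h(w,w')$ with $h(w,\overline w)\equiv0$ vanishes identically. So a nonempty open set of $R$ avoids the subset. Choose such an $R$ with no real points, and put $D:=D_0+R-\overline R$.

*Step 3: a Hermitian matrix of rank at most one on $\Sigma$.*

Consider the meromorphic sections $a$ of $\mathcal O(m-1,m-1)$ on $\Sigma$ with $\operatorname{div}a\ge D$. By Riemann–Roch, they form a space of dimension at least $m(m-1)-g+1=m$.

Write the points of $\Sigma\cap\{s_1=0\}$ as $(s_0,s_1;t_0,t_1)=(1,0;1,\theta_k)$. If $a$ vanishes at all of them, then $a/s_1=0$ by Step 2. Evaluation at these points is therefore a bijection onto $\mathbb C^m$. Let $a_i$ be the section with value $\delta_{ik}$ at the $k$th point.

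The conjugate section $a_j^*(w):=\overline{a_j(\overline w)}$ has divisor at least $\overline D$. Hence $a_ia_j^*/Q$ is holomorphic. By Fact 2.6(ii), it is the restriction of a unique biform $N_{ij}$ of bidegree $(m-1,m-1)$. Uniqueness shows that the matrix $N=(N_{ij})$ has Hermitian coefficients.

On $\Sigma$, this matrix has rank at most one. The Smith normal form over the local ring at the prime $(P)$ shows that its $k\times k$ minors are divisible by $P^{k-1}$. Comparing bidegrees gives

$$\det N=\kappa P^{m-1},\qquad\operatorname{adj}N=P^{m-2}M,$$

where $\kappa$ is a real constant and $M$ has bidegree $(1,1)$ and Hermitian coefficients.

*Step 4: definiteness.*

On the line $(1,0;1,\theta)$, the biform $P$ becomes $q(\theta):=p(x_0+\theta y_0)$, and $Q$ becomes $q'(\theta)$. The entries of $N$ have degree less than $m$ in $\theta$, so their values at the $\theta_k$ determine them. Thus

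$$N(1,0;1,\theta)=\operatorname{Diag}\Big(\frac{q(\theta)}{q'(\theta_k)^2(\theta-\theta_k)}\Big)_k .$$

In particular, $\kappa\neq0$. The matrix $M/\kappa=PN^{-1}$ has determinant $P/\kappa$, and its coefficient of $s_0t_1$ is $\operatorname{Diag}(q'(\theta_k)^2)\succ0$. Since $p(y_0)>0$, it follows that $\kappa>0$. Multiplying $M/\kappa$ by $\kappa^{1/m}$ gives (4) with $B_0\succ0$.

Finally, $\det(s_0B_0+s_1B_1)=p(s_0y_0+s_1y_1)>0$ along the segment from $B_0$ to $B_1$. Hence $B_1\succ0$. ■

**Remark 3.2** For $y_0=y_1$, this is the Hermitian form of the Helton–Vinnikov theorem. The representation cannot in general be extended from the quadric to the span of the four vectors. By Fact 2.2, hyperbolic forms in four variables fill an open set of dimension $\binom{m+3}3$. Definite Hermitian $m\times m$ determinants depend on at most $2m^2+2$ parameters, which is fewer when $m\ge4$.

## 4 Convexity

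### Superadditivity

We follow the Schubert calculus proof of Horn's inequalities [6, 13], with a product of Schur complements in place of the Rayleigh trace.

Fix a basis $b_1,\dots,b_m$ of $\mathbb C^m$ with $|\det(b_1,\dots,b_m)|=1$, and put $V_k:=\operatorname{span}(b_1,\dots,b_k)$ and $V_0:=0$. For a chain $\ell$ on $J$ and a pencil $Z$ with eigenvalues in $J$, define

$$\Gamma(Z):=\Big(\prod_{k=1}^m\ \min_{\xi\in b_k+V_{k-1}}\xi^*\ell_k(Z)\,\xi\Big)^{1/m}.\tag{5}$$

Choose a basis of eigenvectors of $Z$, orthogonal for $B$. Let $W^\downarrow(Z)$ and $W^\uparrow(Z)$ be the complete flags that it generates in decreasing and in increasing order of eigenvalue.

**Lemma 4.1** For pencils with eigenvalues in $J$, and with $T=T(\ell)$:

(i) $\Gamma(Z+Z')\ge\Gamma(Z)+\Gamma(Z')$.

(ii) If $(V_k)_{k\in T}\in\Omega_\pi(W^\downarrow(Z))$, then $\Gamma(Z)\le G_{\ell,\pi}(Z)$.

(iii) If $(V_k)_{k\in T}\in\Omega_{\pi^\vee}(W^\uparrow(Z))$, then $\Gamma(Z)\ge G_{\ell,\pi}(Z)$.

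**Proof.** (i): The Rayleigh quotient shows that the eigenvalues of $Z+Z'$ lie in $J$. Each minimum in (5) is positive and superadditive in $Z$. The geometric mean is increasing and superadditive.

(ii): Let $Z^{(k)}$ be the restriction of the two Hermitian forms of $Z$ to $V_k$, written in the basis $b_1,\dots,b_k$. Let $\mu^{(k)}_1\ge\dots\ge\mu^{(k)}_k$ be its eigenvalues, which lie in $J$. The $k$th minimum in (5) is the Schur complement $\det\ell_k(Z^{(k)})/\det\ell_k(Z^{(k-1)})$. With $\rho_k:=\ell_k/\ell_{k+1}$, regrouping gives

$$\Gamma(Z)^m=\det\ell_m(Z)\prod_{k<m}\prod_{i\le k}\rho_k(\mu^{(k)}_i),\qquad G_{\ell,\pi}(Z)^m=\det\ell_m(Z)\prod_{k<m}\prod_{i\le k}\rho_k(\lambda_{\pi(i)}).$$

For $k\notin T$, the two inner products agree. For $k\in T$, list $\pi(1),\dots,\pi(k)$ as $n_1<\dots<n_k$. Then $\dim(V_k\cap W^\downarrow_{n_i})\ge i$, so $\mu_i^{(k)}\ge\lambda_{n_i}$ by the Courant–Fischer theorem. Since $\rho_k$ is nonincreasing, (ii) follows.

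(iii): The same argument applied to $(-A,B)$ gives $\mu_i^{(k)}\le\lambda_{n_i}$. ■

**Theorem 4.2 (Horn's inequalities for pairs)** Suppose $\ell$ is a chain on $J$, the triple $(\pi_0,\pi_1,\pi_2)$ is $T(\ell)$-admissible, and $z_0,z_1\in X\times C$ have their eigenvalues in $J$. Then so does $z_0+z_1$, and

$$G_{\ell,\pi_2}(z_0+z_1)\ \ge\ G_{\ell,\pi_0}(z_0)+G_{\ell,\pi_1}(z_1).$$

**Proof.** By Theorem 3.1, we may replace $z_0,z_1$ by pencils $Z_0,Z_1$. Apply (3) to the flags $W^\uparrow(Z_0)$, $W^\uparrow(Z_1)$ and $W^\downarrow(Z_0+Z_1)$. Choose the basis $b_k$ adapted to a flag in the intersection. Lemma 4.1 gives

$$G_{\ell,\pi_2}(Z_0+Z_1)\ge\Gamma(Z_0+Z_1)\ge\Gamma(Z_0)+\Gamma(Z_1)\ge G_{\ell,\pi_0}(Z_0)+G_{\ell,\pi_1}(Z_1).\quad■$$

**Corollary 4.3 (Lidskii's theorem for pairs)** For $\ell,z_0,z_1$ as above and every $\pi\in S_m$,

$$G_{\ell,\pi}(z_0+z_1)\ge G_{\ell,\pi}(z_0)+G_{\ell,\mathrm{id}}(z_1).$$

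In particular, $G_{\ell,\mathrm{id}}$ is jointly concave on the pairs with eigenvalues in $J$.

**Proof.** Combine Theorem 4.2 with Proposition 2.5 and the positive homogeneity of $G_{\ell,\mathrm{id}}$. ■

The constant chain gives Gårding's inequality, the concavity of $p^{1/m}$ on $C$. Chains close to the constant one give the known results for a fixed direction.

**Corollary 4.4** Let $w\in\mathbb R^m_\downarrow$ and $T=\{k:w_k>w_{k+1}\}$. For every $T$-admissible triple and all $x_0,x_1\in X$,

$$\sum_kw_k\lambda_{\pi_2(k)}(x_0+x_1,d)\le\sum_kw_k\lambda_{\pi_0(k)}(x_0,d)+\sum_kw_k\lambda_{\pi_1(k)}(x_1,d).$$

**Proof.** Apply Theorem 4.2 to $z_j=(x_j,d)$ and $\ell_k(t)=1-\varepsilon w_kt$, on a large compact interval and with $\varepsilon>0$ small. The terms of order zero in $\varepsilon$ cancel. Compare the terms of first order. ■

The triple $(\mathrm{id},\mathrm{id},\mathrm{id})$ gives [1, Corollaries 3.3 and 3.5], from which (1) follows by majorization. The triples $(\pi,\mathrm{id},\pi)$ give Lidskii's theorem, and the case $T=\{k\}$ gives Horn's inequalities.

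### Convexity of composition

For $P\in\mathcal P$, define the set of *factorizations*

$$\mathcal F(P):=\Big\{(u,v)\in\mathbb R^m\times\mathbb R^m_{++}:\ \prod_i(u_i+tv_i)=P(t)\Big\}.$$

Its elements are given by $(u_i,v_i)=v_i(\lambda_{\pi(i)}(P),1)$, where $\pi\in S_m$ and $\prod_iv_i=c(P)$. The next result takes the place of Schur's theorem on the diagonal of a Hermitian matrix.

**Proposition 4.5** For every pencil $Z=(A,B)$, the point $\operatorname{diag}Z:=(\operatorname{diag}A,\operatorname{diag}B)$ lies in the closed convex hull of $\mathcal F(P_Z)$.

**Proof.** The case $m=1$ is trivial. Let $m\ge2$, and consider a linear functional $L(u,v)=\sum_k(\alpha_ku_k+\gamma_kv_k)$. By separation, it suffices to show that $L(\operatorname{diag}Z)\ge\inf_{\mathcal F(P_Z)}L$. Put $\ell_k(t):=\alpha_kt+\gamma_k$.

Suppose $\ell_k(\lambda_j)<0$ for some $k,j$. Place $\lambda_j$ in position $k$, and let $v_k\to\infty$ while the other $v_i$ tend to zero. This shows that the infimum is $-\infty$.

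We may therefore assume that every $\ell_k$ is nonnegative on $J=[\lambda_m,\lambda_1]$. Replacing $L$ by the larger functional $L+\varepsilon\sum_kv_k$, and letting $\varepsilon\downarrow0$ at the end, we may assume that they are positive. After permuting coordinates, they form a chain.

Use the standard basis in (5). The arithmetic-geometric mean inequality and Lemma 4.1(iii) give

$$L(\operatorname{diag}Z)=\sum_k\ell_k(Z)_{kk}\ge m\Big(\prod_k\ell_k(Z)_{kk}\Big)^{1/m}\ge m\,\Gamma(Z)\ge m\,G_{\ell,\mathrm{id}}(Z).$$

The last number is the value of $L$ at the factorization with $v_k=G_{\ell,\mathrm{id}}(Z)/\ell_k(\lambda_k)$ and $u_k=\lambda_kv_k$. ■

We can now prove the main result.

**Theorem 4.6 (joint convexity)** Let $\phi:\mathcal P\to(-\infty,+\infty]$, and suppose that

$$F(u,v):=\phi\Big(\prod_i(u_i+tv_i)\Big)$$

is convex and lower semicontinuous on $\mathbb R^m\times\mathbb R^m_{++}$. Then $(x,y)\mapsto\phi\big(p(x+ty)\big)$ is convex on $X\times C$.

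**Proof.** Fix $z_0,z_1\in X\times C$ and $s_0,s_1>0$ with $s_0+s_1=1$. Let $Z_0,Z_1$ be the pencils of Theorem 3.1. After a common congruence of determinant one, $s_0Z_0+s_1Z_1$ is diagonal. Its diagonal is then a factorization of $P_{s_0z_0+s_1z_1}$, so

$$\phi(P_{s_0z_0+s_1z_1})=F(s_0\operatorname{diag}Z_0+s_1\operatorname{diag}Z_1)\le s_0F(\operatorname{diag}Z_0)+s_1F(\operatorname{diag}Z_1).$$

The set $\{F\le\phi(P_{z_j})\}$ is convex, is closed in $\mathbb R^m\times\mathbb R^m_{++}$, and contains $\mathcal F(P_{z_j})$. By Proposition 4.5 it contains $\operatorname{diag}Z_j$. Hence $F(\operatorname{diag}Z_j)\le\phi(P_{z_j})$ for $j=0,1$. ■

The convexity of $F$ is necessary, since it is the conclusion for $p(x)=x_1\cdots x_m$. A function $F$ arises from some $\phi$ exactly when it is invariant under permutations of the pairs $(u_i,v_i)$ and under rescaling them by positive numbers with product one.

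**The Hermitian matrices (continued).** Lower semicontinuity cannot be omitted. Let $F$ be the indicator function of the convex hull of $\mathcal F(t^2+t)$, which is invariant in the above sense. Take

$$A=\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad B_\pm=\begin{pmatrix}1&\pm1\\ \pm1&2\end{pmatrix}.$$

Both pencils $(A,B_\pm)$ have polynomial $t^2+t$. Their midpoint has the factorization $u=(0,1)$, $v=(1,2)$. There $F=+\infty$, because $u_1=0$ forces $u_2=v_2$ on the convex hull.

The next corollary shows how much of the barrier $-\ln p$ must be added to the functions in (1) to make them jointly convex.

**Corollary 4.7** Let $J$ be a closed interval with nonempty interior, let $f$ be symmetric and $C^2$ near $J^m$, and let $\kappa>0$. The function

$$f(\lambda(x,y))-\kappa\ln p(y)$$

is convex on the pairs with eigenvalues in $J$, for every hyperbolic $p$ of degree $m$, if and only if $\kappa\nabla^2f\succeq(\operatorname{Diag}\nabla f)^2$ on $J^m$.

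**Proof.** Let $F(u,v):=f(u_1/v_1,\dots,u_m/v_m)-\kappa\sum_i\ln v_i$ when all the ratios lie in $J$, and $F:=+\infty$ otherwise. This function is lower semicontinuous. Along a line, put $\eta_i=(u_i/v_i)'$ and $r_i=v_i'/v_i$. Then

$$F''=\nabla^2f[\eta,\eta]-2\sum_i(\partial_if)\eta_ir_i+\kappa\sum_ir_i^2.$$

Minimizing over $r$ shows that $F$ is convex exactly under the stated condition. Now apply Theorem 4.6. ■

## 5 The converse

For pairs with positive eigenvalues, the inequalities of Theorem 4.2 form a complete list in the following sense. The idea of reading off a Schubert condition from a Hessian at an extremal point comes from the linear Horn problem; see [15, 22].

**Theorem 5.1 (completeness)** Let $P_0,P_1,P_2\in\mathcal P$ have positive eigenvalues. The following are equivalent:

(i) For some hyperbolic $p$ of degree $m$, there are $z_0,z_1,z_2\in C\times C$ with $P_{z_j}=P_j$ and $z_2-z_0-z_1\in\operatorname{cl}C\times\operatorname{cl}C$.

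(ii) There are $m\times m$ pencils $Z_j$ with $P_{Z_j}=P_j$ and $Z_0+Z_1\preceq Z_2$.

(iii) $G_{\ell,\pi_2}(P_2)\ge G_{\ell,\pi_0}(P_0)+G_{\ell,\pi_1}(P_1)$ for every chain $\ell$ on $(0,\infty)$ and every $T(\ell)$-admissible triple.

**Proof.** "(ii)⇒(i)": take $p=\det$.

"(i)⇒(iii)": for $\varepsilon>0$, the pair $z_2-z_0-z_1+\varepsilon(d,d)$ lies in $C\times C$. Corollary 4.3 therefore gives $G_{\ell,\pi_2}(z_2+\varepsilon(d,d))\ge G_{\ell,\pi_2}(z_0+z_1)$. Let $\varepsilon\downarrow0$ and apply Theorem 4.2.

"(iii)⇒(ii)": put $D_j:=c(P_j)^{1/m}(\operatorname{Diag}\lambda(P_j),I)$. The pencils with polynomial $P_j$ are the $gD_jg^*$ with $g\in SL_m(\mathbb C)$. Let $r$ be the least number such that

$$Z_0+Z_1\preceq rD_2$$

for some pencils $Z_0,Z_1$ with polynomials $P_0,P_1$. The minimum is attained, by compactness. Let $\rho$ be the supremum of

$$\frac{G_{\ell,\pi_0}(P_0)+G_{\ell,\pi_1}(P_1)}{G_{\ell,\pi_2}(P_2)}$$

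over the chains and triples in (iii). We prove that $r\le\rho$ for arbitrary data. Under (iii) this gives $r\le1$, which implies (ii).

*Step 1: generic data.*

If every diagonal entry of the $D_j$ changes by a factor within $[(1+\varepsilon)^{-1},1+\varepsilon]$, then $r$ and $\rho$ change by at most a factor $(1+\varepsilon)^2$. So it suffices to treat a dense set of data. We assume:

(a) The $3m$ eigenvalues are distinct.

(b) No two diagonal pencils with polynomials $P_0,P_1$ have a sum whose polynomial is proportional to $P_2$.

To see that (b) is generic, suppose such a sum exists. The three eigenvalues in position $k$ determine the ratio $(B_0)_{kk}/(B_1)_{kk}$. Hence, for given eigenvalues satisfying (a), only finitely many values of $c(P_0)/c(P_1)$ violate (b).

*Step 2: multipliers.*

Take optimal $Z_0,Z_1$. Put $Z_2:=rD_2$ and $S:=Z_2-Z_0-Z_1\succeq0$. For a triple $\xi=(\xi_0,\xi_1,\xi_2)$ of traceless complex matrices, define

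$$\Psi(\xi):=e^{\xi_2}Z_2e^{\xi_2^*}-e^{\xi_0}Z_0e^{\xi_0^*}-e^{\xi_1}Z_1e^{\xi_1^*}=S+\Psi_1(\xi)+\Psi_2(\xi)+O(\|\xi\|^3),$$

where $\Psi_1$ is linear and $\Psi_2$ is quadratic. By minimality of $r$, we never have $\Psi(\xi)\succ0$.

Call a nonzero functional $L(A,B)=\operatorname{tr}MA+\operatorname{tr}NB$ a *multiplier* if $M,N\succeq0$, $L(S)=0$ and $L\circ\Psi_1=0$. We claim that

$$\text{if }\Psi_1(\xi)=0,\text{ then }L(\Psi_2(\xi))\le0\text{ for some multiplier }L.\tag{6}$$

Indeed, for $a\ge0$ and any triple $\eta$ of traceless matrices,

$$\Psi(\tau\xi+\tau^2\eta)=(1-a\tau^2)S+\tau^2\big(aS+\Psi_1(\eta)+\Psi_2(\xi)\big)+O(\tau^3).$$

So the convex set of all $aS+\Psi_1(\eta)+\Psi_2(\xi)$ misses the open cone of positive definite pairs. A separating functional is the required multiplier. Taking $\xi=0$ shows that multipliers exist.

The condition $L\circ\Psi_1=0$ says that $A_jM+B_jN=c_jI$ for $j=0,1,2$. Here $c_j=L(Z_j)/m>0$, and $L(S)=0$ gives $c_2=c_0+c_1$.

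Since $Z_2$ is diagonal with distinct eigenvalues, the $(i,k)$ and $(k,i)$ entries of the equation for $j=2$ force $M_{ik}=N_{ik}=0$ when $i\ne k$. Put $\ell_k(t):=M_{kk}t+N_{kk}$. Then

$$\ell_k(Z_j)_{ik}=c_j\delta_{ik},\qquad\ell_k(S)_{kk}=0.\tag{7}$$

In particular, every $\ell_k$ is positive on $(0,\infty)$.

*Step 3: the multiplier is unique up to scale.*

View the $\ell_k$ as linear forms in two variables, and let $\ell'_k$ come from a second multiplier. By (b), either $Z_0$ or $Z_1$ has a nonzero off-diagonal entry, or $S$ has a nonzero diagonal entry. By (7), $\ell_k$ and $\ell_k'$ both annihilate that entry for some $k$, so they are proportional. After scaling the second multiplier, they are equal, and hence $c_j=c_j'$ for all $j$.

Suppose $\ell_k\ne\ell_k'$ for some other $k$. These forms are not proportional, since both take the value $c_0$ at $(Z_0)_{kk}$. By (7), the $k$th columns of $Z_0$ and $Z_1$ then vanish off the diagonal. So $(Z_0)_{kk}$ and $(Z_1)_{kk}$ represent eigenvalues of $P_0$ and $P_1$, and by (a) they span $\mathbb R^2$. But $\ell_k-\ell_k'$ vanishes on both, a contradiction.

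Thus (6) holds with a single $L$.

*Step 4: an equality.*

Permute the coordinates and apply a common diagonal congruence of determinant one, so that $\ell$ is a chain whose proportional members are equal. Divide the indices into *blocks* on which $\ell_k$ is constant.

By (7) and Hermitian symmetry, each $Z_j$ is block diagonal, and $\ell_k(Z_j)$ equals $c_jI$ on the block containing $k$. Therefore $Z_j$ is diagonal in an orthonormal basis $e^j_1,\dots,e^j_m$ adapted to the blocks. Let $\lambda_{\pi_j(k)}(P_j)$ be the eigenvalue of $e^j_k$. Multiplying the diagonal equations in (7) gives $G_{\ell,\pi_j}(Z_j)=c_j$. Hence

$$r\,G_{\ell,\pi_2}(P_2)=G_{\ell,\pi_0}(P_0)+G_{\ell,\pi_1}(P_1).$$

It remains to prove that $(\pi_0,\pi_1,\pi_2)$ is $T(\ell)$-admissible.

*Step 5: transversality.*

Let $W^0=W^\uparrow(Z_0)$, $W^1=W^\uparrow(Z_1)$ and $W^2=W^\downarrow(Z_2)$. The coordinate $T(\ell)$-flag $V$ lies in the three Schubert varieties in (3). Each of them contains the orbit $O_j$ of $V$ under the stabilizer of $W^j$.

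Identify the tangent space of the flag manifold at $V$ with the strictly block lower triangular matrices. For each $j$, this space has the orthonormal basis $e^j_k(e^j_i)^*$, where $i$ lies in an earlier block than $k$. The normal space $\mathcal N_j$ of $O_j$ is spanned by those elements for which $e_i^j$ enters the flag $W^j$ before $e_k^j$.

We claim that $\mathcal N_0,\mathcal N_1,\mathcal N_2$ are linearly independent. If so, the three orbits meet transversally at $V$. They then continue to meet when the flags are perturbed, and Proposition 2.5 completes the proof.

Suppose instead that $n_0+n_1=n_2$ with $n_j\in\mathcal N_j$ not all zero. Each $\mathcal N_j$ splits according to pairs of blocks. We may thus assume that the $n_j$ are supported on the rows of one block and the columns of an earlier block. Let $\ell_a$ belong to the earlier block and $\ell_b$ to the later one. The ratio $q:=\ell_a/\ell_b$ is strictly decreasing. On these two blocks, in the basis $e^j$,

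$$\ell_a(Z_j)=c_j\begin{pmatrix}I&0\\0&R\end{pmatrix},\qquad\ell_b(Z_j)=c_j\begin{pmatrix}K&0\\0&I\end{pmatrix}.$$

Here $R$ and $K$ are diagonal, with entries $R_k=q(\lambda_{\pi_j(k)}(P_j))$ and $K_i=1/q(\lambda_{\pi_j(i)}(P_j))$. The positions $(k,i)$ belonging to $\mathcal N_j$ satisfy $R_kK_i<1$ when $j=0,1$, and $R_kK_i>1$ when $j=2$.

Solve $c_j(U-RUK)=n_j$ entrywise, so that $U$ is supported on these positions, and put

$$\xi_j:=\begin{pmatrix}0&-KU^*\\U&0\end{pmatrix},$$

extended by zero on the other blocks. The first-order term of $e^{\xi_j}Z_je^{\xi_j^*}$ is $\xi_jZ_j+Z_j\xi_j^*$. Its image under $\ell_b$ is zero, and its image under $\ell_a$ is $n_j+n_j^*$. Since $\ell_a$ and $\ell_b$ are independent, $\Psi_1(\xi)=0$.

The second-order term is $\xi_jZ_j\xi_j^*+\frac12\big(\xi_j^2Z_j+Z_j(\xi_j^*)^2\big)$. The value of $L$ on it is

$$h_j=c_j\operatorname{tr}\big(KU^*RUK+UKU^*-2KU^*U\big)=c_j\sum_{k,i}K_i\,(R_kK_i-1)\,|U_{ki}|^2.$$

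Thus $h_0\le0$, $h_1\le0$ and $h_2\ge0$, and they are not all zero. So $L(\Psi_2(\xi))=h_2-h_0-h_1>0$, contradicting (6). ■

Theorem 5.1 concerns domination of a sum. For exact sums, condition (iii) is not sufficient even when $m=1$, and we leave that question open.

**Open Problem 5.2** Describe the triples $(P_{z_0},P_{z_1},P_{z_0+z_1})$. By Theorem 3.1, it is enough to do so for Hermitian pencils.

## 6 Examples

### 6.1 Means

Let $g\ge0$ be continuous and concave on a closed interval $J$. The perspective $v\,g(u/v)$ is concave, and hence so is $\prod_i\big(v_i\,g(u_i/v_i)\big)^{1/m}$. By Theorem 4.6,

$$(x,y)\mapsto\Big(p(y)\prod_ig\big(\lambda_i(x,y)\big)\Big)^{1/m}$$

is jointly concave on the pairs with eigenvalues in $J$.

**The Hermitian matrices (conclusion).** For $J=[0,\infty)$, this function is

$$\det\big(B^{1/2}g(B^{-1/2}AB^{-1/2})B^{1/2}\big)^{1/m}.$$

When $g$ is operator monotone, its concavity follows from the theory of Kubo and Ando [16] and Minkowski's inequality. We see that ordinary concavity of $g$ is enough; for instance, $g(t)=\min(t,1)$ is allowed.

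### 6.2 Logarithms of eigenvalues

Let $f:\mathbb R^m\to\mathbb R$ be symmetric and convex, with all its subgradients in $[-b,a]^m$. Then

$$f\big(\ln\lambda(x,y)\big)-a\ln p(x)-b\ln p(y)$$

is jointly convex on $C\times C$. Indeed, $f(\sigma-\tau)-a\sum_i\sigma_i-b\sum_i\tau_i$ is convex and nonincreasing in $(\sigma,\tau)$. Substituting $\sigma=\ln u$ and $\tau=\ln v$ gives a convex function on the open orthant. Apply Theorem 4.6 to its closure.

For example, let $f$ be the logarithm of the $(m-1)$st elementary symmetric function of $e^{\sigma_1},\dots,e^{\sigma_m}$, with $a=1$ and $b=0$. Then

$$\ln\frac{\nabla p(x)[y]}{p(x)\,p(y)}$$

is jointly convex on $C\times C$. For fixed $y$, this is the convexity result of Krylov recovered in [1, Corollary 4.7].

### 6.3 Products of eigenvalues

Let $I\subseteq\{1,\dots,m\}$ have $k$ elements, and for $z=(x,y)\in C\times C$ put

$$\Delta_I(z):=\Big(p(y)\prod_{i\in I}\lambda_i(x,y)\Big)^{1/m}.$$

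Corollary 4.3, applied to the chain $(1,\dots,1,t,\dots,t)$, gives

$$\Delta_I(z+z')\ge\Delta_I(z)+\Delta_{\{m-k+1,\dots,m\}}(z').$$

For the Lorentz form $p(x)=[x,x]=x_1^2-x_2^2-\dots-x_n^2$, the case $I=\{2\}$ says that

$$(x,y)\mapsto\Big([x,y]-\sqrt{[x,y]^2-[x,x][y,y]}\Big)^{1/2}$$

is concave on $C\times C$.
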